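# Consistency of logistic classifier with data-driven dimension in Hilbert spaces: the minimal penalty is 2 log 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider logistic regression on the first $k$ coordinates of a Hilbert space-valued covariate, where $k$ minimizes the negative log-likelihood plus $\lambda k$. We show that the critical value of $\lambda$ is $2\log 2$ for every covariate distribution whose normalized linear functionals are uniformly square integrable and put uniformly little mass near zero. Above this value the estimate is consistent for every slope. Below it the estimate is inconsistent for all small slopes. No normality, independence of coordinates or eigenvalue condition is assumed. The Akaike criterion, $\lambda=1$, lies below the critical value, and for Gaussian covariates it gives an inconsistent classifier for every nonzero slope. For a nonrandom dimension $k_n$ we show that the condition $k_n/n\to0$ is both necessary and sufficient.

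**Keywords and phrases:** Akaike criterion, consistency, functional data analysis, logistic classifier, minimal penalty.

## 1. Introduction

A logistic classifier for functional data is built by expanding the observations in a basis, keeping $k$ coefficients and maximizing the likelihood. The number $k$ is the only regularization. The question of consistency is therefore a question about how $k$ may be chosen.

Kazakeviciute & Olivo (2018) proved consistency in an abstract Hilbert space for nonrandom $k_n\to\infty$ with $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$, where $\tau_k$ is the least eigenvalue of the second moment form on the retained subspace. They asked what the true growth condition is. In practice, moreover, $k$ is chosen from the data, often by the Akaike (1974) criterion (AIC), as in Müller & Stadtmüller (2005). Such a criterion adds $\lambda k$ to the minimized negative log-likelihood, with $\lambda=1$ for AIC.

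In Gaussian regression with known variance, the penalty below which selection among nested models breaks down is $\lambda=1/2$, so AIC is safe by a factor of two (Birgé & Massart (2007)). Wilks' theorem suggests the same value for the logistic model. However, the criterion must also reject models whose dimension is proportional to $n$, and there Wilks' theorem fails (Sur et al. (2019)).

In this work we show that the critical value for the logistic model is
$$\lambda_*=2\log2=1.386\ldots,$$
and that it is the same for all covariate distributions in a large class. The reason why no smaller value works is simple. Pure noise has negative log-likelihood $n\log 2$, and about $n/2$ parameters suffice to separate it (Cover (1965)). Our main contribution is the converse. At no dimension and for no slope can overfitting gain more than $\lambda_*$ per parameter, up to $o(n)$ in total.

The nearest results in the literature are of two kinds. The first gives exact asymptotics for $k$ proportional to $n$. It covers Gaussian covariates (Candès & Sur (2020), Sur & Candès (2019)) and sub-Gaussian covariates with asymptotically normal projections (Montanari & Saeed (2022)). Our covariates need not have normal projections or any moment beyond the second. The second kind gives bounds up to unspecified constants, for regular designs (Chardon et al. (2024)) or for all designs (Chardon et al. (2026)). In the latter work the worst-case log-likelihood ratio has order $k\log(en/k)$. Such bounds do not locate the critical penalty, and we know of no earlier result that does.

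Section 2 states the assumptions and results. Section 3 gives examples that show the scope of the assumptions, and Section 4 discusses what remains open. The theorems are proved in Section 5.

## 2. Consistency

Let $E$ be an infinite-dimensional separable Hilbert space. Fix subspaces $E_1\subset E_2\subset\cdots$ with $\dim E_k=k$ and with dense union. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in E\times\{-1,1\}$, where
$$\mathsf P(Y=1\mid X)=p_0(X),\qquad p_0=p_{\theta_0},\qquad p_\theta(x)=\frac1{1+e^{-\langle\theta,x\rangle}}.$$
Denote $\ell(t)=\log(1+e^{-t})$ and $h(p)=-p\log p-(1-p)\log(1-p)$, and set
$$M_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i\langle\theta,X_i\rangle),\qquad L_{kn}=\inf_{\theta\in E_k}M_n(\theta),\qquad H=\mathsf E\,h(p_0(X)).$$
Thus $H=\mathsf EM_n(\theta_0)\in(0,\log2]$ is the conditional entropy of the label.

For $\lambda>0$, let $\hat k$ be the smallest minimizer over $k\ge1$ of
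$$nL_{kn}+\lambda k.\tag{1}$$
Note that $\hat k\le1+n\log2/\lambda$. Let $\hat\theta\in E_{\hat k}$ be any measurable choice with $M_n(\hat\theta)\le L_{\hat kn}+1/n$. This covers the maximum likelihood estimate when it exists, and also makes sense for separable samples.

We call $\hat p=p_{\hat\theta}$ the *logistic estimate with penalty $\lambda$*. It is *consistent* if $\mathsf E|\hat p(X)-p_0(X)|\to0$, where $X$ is independent of the sample. In that case the error probability of the classifier $\operatorname{sign}\langle\hat\theta,x\rangle$ tends to the Bayes risk.

Write $C(\theta,\theta)=\mathsf E\langle\theta,X\rangle^2$. We use the following assumptions.

**(M2)** $\mathsf E\|X\|^2<\infty$.

**(UI)** The variables $\langle\theta,X\rangle^2/C(\theta,\theta)$, $\theta\ne0$, are uniformly integrable.

**(UR)** $\sup_{\theta\ne0}\mathsf P\big(\langle\theta,X\rangle^2\le\eta^2C(\theta,\theta)\big)\to0$ as $\eta\to0$.

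Assumption (UI) is that of Kazakeviciute & Olivo (2018), and (M2) weakens their fourth moment condition. Assumption (UR) is the uniform version of their full rank condition:

**(FR)** $\mathsf P(\langle\theta,X\rangle=0)=0$ for all $\theta\ne0$.

Here is the main result.

**Theorem 1.** *Suppose that (M2), (UI) and (UR) hold.*

1. *If $\lambda>2\log2$, the logistic estimate with penalty $\lambda$ is consistent for every $\theta_0\in E$.*
2. *If $\lambda<2\log2$, it is inconsistent for all $\theta_0$ in a neighborhood of $0$. More precisely, $\liminf_n\mathsf E|\hat p(X)-p_0(X)|>0$ whenever $\lambda<2H$. This part needs only (FR).*

On the usual deviance scale, the factor $2$ in AIC must therefore be raised above $\log16\approx2.77$. Part 1 rests on the following bound on overfitting.

**Theorem 2.** *Suppose that (M2), (UI) and (UR) hold. Then, for every $\theta_0$,*
$$\min_{k\ge1}\Big(L_{kn}+2\log2\cdot\frac kn\Big)\to H\quad\text{in probability.}$$

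For Gaussian covariates the failure of AIC is not confined to small slopes, and it affects the classifier itself.

**Theorem 3.** *Let $X$ be centered Gaussian with positive definite covariance, and let $\theta_0\ne0$. If $\lambda\le1$ or $\lambda<2H$, then the lower limit of the error probability of the classifier with penalty $\lambda$ is strictly larger than the Bayes risk.*

The last result needs neither (UI) nor (UR). Its first part answers the question of Kazakeviciute & Olivo (2018): eigenvalues play no role, and their other growth condition is necessary for every distribution considered.

**Theorem 4.** *Suppose that (FR) holds and $\mathsf E\|X\|<\infty$.*

1. *Replace $\hat k$ by a nonrandom $k_n\le n$ with $k_n\to\infty$. The estimate is consistent if and only if $k_n/n\to0$.*
2. *The estimate with penalty $\lambda_n$ is consistent if $\lambda_n\to\infty$ and $\lambda_n/n\to0$.*

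A model with an intercept is covered by applying the results to $(1,X)\in\mathbb R\times E$, except in Theorem 3, which assumes a centered covariate.

## 3. Examples

**Example 1.** Suppose that (M2) holds and $C$ is positive definite. Then (UI) and (UR) hold in the following cases.

- $X$ is log-concave, for instance Gaussian, with or without an intercept coordinate. Indeed, a real log-concave $\xi$ with $\mathsf E\xi^2=1$ satisfies $\mathsf E\xi^4\le K$ and $\mathsf P(|\xi|\le\eta)\le K\eta$ with an absolute $K$ (Carbery & Wright (2001)).
- The standardized principal component scores of a centered $X$ are independent, with uniformly bounded densities and fourth moments. Normalized linear combinations then have the same two properties (for the densities, see Rudelson & Vershynin (2015)).

The assumptions are preserved when $X$ is multiplied by an independent nonzero scalar of finite variance. They are also preserved by finite mixtures of laws whose second moment forms agree up to constant factors. Heavy-tailed, skewed and dependent coordinates are thus all allowed.

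**Example 2.** Assumption (UR) cannot be weakened to (FR). For any $\lambda$ we construct a distribution that satisfies (FR) and (UI), has all moments, and makes the estimate with penalty $\lambda$ inconsistent.

Take $p<1/5$ with $5\lambda p<h(p)$. Let $E=\ell^2$, with $E_k$ spanned by the first $k$ coordinates, and write $X=(\xi_1,\xi_2,\dots)$. Set $\xi_1=1$ and choose $\theta_0\in E_1$ so that $p_0\equiv p$. With probability $p$ (type I), let $\xi_j=2^{-j}Z_j$ for $j\ge2$, with independent standard normal $Z_j$. Otherwise (type II), let
$$\xi_{2j+1}=4^{-2j-1}V^j,\qquad \xi_{2j}=4^{-2j}b_{2j}V_j,\qquad j\ge1.$$
Here $V,V_1,V_2,\dots$ are independent and uniform on $[0,1]$, and the constants $b_{2j}\in(0,1]$ are chosen below.

Condition (FR) holds because a nonzero analytic function of $V$ vanishes with probability $0$. To check (UI), put $N^2=\theta_1^2+\sum_{j\ge2}4^{-j}\theta_j^2$. For type I, $\langle\theta,X\rangle$ is normal with second moment $N^2$, so $C(\theta,\theta)\ge pN^2$. For type II, $|\langle\theta,X\rangle|\le2N$. Hence (UI) holds.

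Let $k=\lceil5pn\rceil$. Ordered by $V$, the type II labels have at most $2pn+o_p(n)$ sign changes. So, with probability tending to $1$, a polynomial formed from the odd coordinates in $E_k$ separates them strictly. There are about $1.25pn$ even coordinates in $(k/2,k]$ and about $pn$ points of type I. These coordinates can therefore be used to give every type I point the correct sign.

The resulting vector does not depend on the $b_j$. It separates the whole sample provided that the $b_j$ with $k/2<j\le k$ lie below some positive random number. Each $j$ is involved for only finitely many $n$, so the $b_j$ can be fixed so small that this has probability tending to $1$. Inconsistency now follows from Corollary 1 in Section 5.2.

## 4. Discussion

Theorem 4 and Example 2 show where regularity of the covariate matters. It is not needed for a nonrandom dimension or for a diverging penalty, such as the Bayesian information criterion. It is needed for a constant penalty, and under our assumptions the critical constant does not depend on the distribution.

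We have not settled the boundary case $\lambda=2\log2$. The negative results use the fact that the search in (1) includes separating models. If the search is cut off at a small multiple of $n$, part 1 of Theorem 1 stays true, but the critical constant may be smaller. Our subspaces are nonrandom, so empirical principal components are not covered, and we give no rates of convergence.

## 5. Proofs

### 5.1. Facts from probability theory

We write $\mathsf P_n$ for the empirical measure and $\|\cdot\|_2$ for the $L^2$ norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We set $B=(1+Y)/2$.

**Proposition 1** (van der Vaart & Wellner (1996), Section 2.6 and Theorem 2.14.1). *Let $\mathcal V$ be a $d$-dimensional vector space of measurable functions. Let $\Psi(z,t)$ be nondecreasing and left-continuous in $t$, with $|\Psi(z,t)|\le F(z)$. Then, with an absolute constant $K$,*
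$$\mathsf E\sup_{f\in\mathcal V}\big|(\mathsf P_n-\mathsf P)\Psi(\cdot,f(\cdot))\big|\le K\|F\|_2\sqrt{d/n}.$$

**Proposition 2** (Efron–Stein inequality, see Boucheron et al. (2013), Theorem 3.1). *If $T$ is a function of independent variables and $T_i$ is a function of all but the $i$th, then $\operatorname{Var}T\le\sum_i\mathsf E(T-T_i)^2$.*

**Proposition 3** (Wagner & Welzl (2001); in this generality, Hayakawa et al. (2023), Theorem 8 of the arXiv version). *Take $n>k$ i.i.d. vectors in $\mathbb R^k$, any $k$ of which are almost surely linearly independent. Their convex hull misses $0$ with probability at least $2^{1-n}\sum_{j<k}\binom{n-1}j$.*

**Proposition 4** (Amelunxen et al. (2014), Theorem I). *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone. Let $\delta(\mathcal K)$ be the mean squared distance from a standard normal vector to its polar cone. If $\delta(\mathcal K)\le d-\sqrt{8n\log(4/\eta)}$, then a uniformly random subspace of codimension $d$ meets $\mathcal K\setminus\{0\}$ with probability at most $\eta$.*

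Under (FR), the projections on $E_k$ of any $k$ observations are almost surely linearly independent. This is seen by adding the observations one at a time.

### 5.2. Consistency and the function $M_n(\theta)$

Let $\theta_0^{(k)}$ be the projection of $\theta_0$ on $E_k$. Since $\ell$ is 1-Lipschitz,
$$\mathsf E|M_n(\theta_0^{(k)})-M_n(\theta_0)|\le\|\theta_0^{(k)}-\theta_0\|\,\mathsf E\|X\|.\tag{2}$$
Suppose that $\mathsf E\|X\|<\infty$ and $\lambda_n/n\to0$. Taking $k$ large and fixed, we get
$$\min_k(L_{kn}+\lambda_nk/n)\le H+o_p(1).\tag{3}$$

The next proposition uses the standard device of averaging the fitted and true likelihoods (van de Geer (2000), Chapter 4).

**Proposition 5.** *Let $\hat\theta\in E_{\hat k}$ be any estimate with $\hat k/n\to0$ in probability and $M_n(\hat\theta)\le H+o_p(1)$. Then $p_{\hat\theta}$ is consistent.*

*Proof.* Put $q_\theta(x,y)=e^{-\ell(y\langle\theta,x\rangle)}$ and $\zeta_\theta=\log\frac{q_\theta+q_{\theta_0}}{2q_{\theta_0}}$. By concavity of the logarithm,
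$$\mathsf P_n\zeta_{\hat\theta}\ge\tfrac12\big(M_n(\theta_0)-M_n(\hat\theta)\big)\ge-o_p(1).$$
By Pinsker's inequality, $\mathsf P\zeta_\theta\le-\frac12\mathsf P(p_\theta-p_0)^2$. The function $\zeta_\theta$ increases with $y\langle\theta,x\rangle$ and has the square integrable envelope $\log(2/q_{\theta_0})$. Choose $m_n=o(n)$ with $\mathsf P(\hat k>m_n)\to0$ and apply Proposition 1 on $E_{m_n}$. It gives $\mathsf P(p_{\hat\theta}-p_0)^2\to0$ in probability, and bounded convergence ends the proof. □

**Proposition 6.** *Let $\hat\theta\in E_{m_n}$ be any estimate, where $m_n=O(n)$ is nonrandom. If $p_{\hat\theta}$ is consistent along a subsequence, then $M_n(\hat\theta)\ge H-o_p(1)$ along it.*

*Proof.* Fix $N$ and $\eta>0$. Compute the estimate on $N$ independent samples of size $n$, and put $f_l=\langle\hat\theta_l-\theta_0,\cdot\rangle$ and $f=f_1+\dots+f_N$. By consistency, $f_l$ tends to $0$ in probability at any observation independent of the $l$th sample. Hence $\mathsf P(|f(X)|>\eta)\to0$ for a new $X$, while on the pooled sample
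$$\mathsf E\,\mathsf P_{Nn}(|f|>\eta)\ge\mathsf E\,\mathsf P_n(|f_1|>2\eta)-o(1).$$
Here $\mathsf P_n$ refers to the first sample. The function $f$ lies in a fixed space of dimension at most $m_n+1$. Proposition 1 therefore gives
$$\limsup_n\mathsf E\,\mathsf P_n(|f_1|>2\eta)\le K/\sqrt N,$$
with $K$ independent of $N$. So this limit is $0$.

Thus $\ell(Y_i\langle\hat\theta,X_i\rangle)\ge\ell(Y_i\langle\theta_0,X_i\rangle)-2\eta$ for all but $o_p(n)$ indices. By integrability, the exceptional indices contribute $o_p(1)$ to $M_n(\theta_0)$. Since $\ell\ge0$ and $\eta$ is arbitrary, the claim follows. □

**Corollary 1.** *Suppose that $\lambda\kappa<H$ and that, with probability tending to $1$, a vector in $E_{\lceil\kappa n\rceil}$ separates the sample strictly. Then the estimate with penalty $\lambda$ satisfies $M_n(\hat\theta)\le\lambda\kappa+o_p(1)$ and is not consistent along any subsequence.*

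*Proof.* Strict separation gives $L_{\lceil\kappa n\rceil,n}=0$, and so $L_{\hat kn}\le\lambda\lceil\kappa n\rceil/n$. Apply Proposition 6. □

### 5.3. A one-dimensional inequality

The constant $\lambda_*$ enters through the following statement. It says that a mean square displacement $u^2$ of a normal score lowers the logistic loss at most $\lambda_*u^2$ below the entropy.

**Proposition 7.** *Let $\mathsf P(Y=1)=p\in(0,1)$, and let $Z$ be standard normal and independent of $Y$. Let $U$ be any variable on the same space with $\|U\|_2=u<\infty$. For $a\in\mathbb R$ and $\sigma\ge0$, put $\mathcal L=\mathsf E\,\ell\big(Y(a+\sigma(Z+U))\big)$.*

1. *$\mathcal L\ge h(p)-\lambda_*u^2$.*
2. *If $h(p)-\lambda_*u^2\ge\epsilon>0$, then $\mathcal L\ge\sigma\epsilon^3/64$.*

We first prove two lemmas. Denote
$$m(t)=\mathsf E(Z-t)_+,\qquad\psi(t)=\mathsf E(Z-t)_+^2 .$$
Both functions are log-concave, being iterated tail integrals of $\phi$. They satisfy
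$$\psi'=-2m,\qquad\psi(t)+\psi(-t)=1+t^2,\qquad m(t)+m(-t)=\mathsf E|Z+t|.$$

**Lemma 1.** *For all $t$ and $p$, $\ \lambda_*\big((1-p)\psi(t)+p\,\psi(-t)\big)\ge h(p)$.*

*Proof.* By Gibbs' inequality, it is enough to show that $4^{-\psi(t)}+4^{-\psi(-t)}\le1$ for $t\ge0$.

Let $t\le0.6$. Since the second derivative of $s\mapsto\mathsf E|Z+s|$ is $2\phi(s)\le\sqrt{2/\pi}$,
$$d:=\frac{\psi(-t)-\psi(t)}2=\int_0^t\mathsf E|Z+s|\,ds\le\sqrt{2/\pi}\,\Big(t+\frac{t^3}6\Big)\le1.06\sqrt{2/\pi}\;t.$$
Hence $\lambda_*d^2\le t^2$. The sum in question equals $e^{-\lambda_*t^2/2}\cosh(\lambda_*d)$, which is at most $e^{\lambda_*(\lambda_*d^2-t^2)/2}\le1$.

Let $t\ge0.6$ and write $\psi=\psi(t)$. We need $4^{-1-t^2}\le4^{-\psi}-4^{-2\psi}$. We have $\psi(0.6)=0.1730\ldots$ and $m(0.6)=0.1686\ldots$. So the right-hand side is at least $\lambda_*\psi\,4^{-3\psi/2}\ge0.96\,\psi$.

Put $f(t)=\log(4^{t^2}\psi(t))$. The function $e^{t^2/2}\psi(t)=\int_0^\infty s^2e^{-ts}\phi(s)\,ds$ is log-convex, so $f''\ge2\lambda_*-1>1.77$. Moreover, $e^{f(0.6)}>0.284$ and $|f'(0.6)|<0.29$. Therefore
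$$4^{t^2}\psi(t)\ge0.284\,e^{-0.29^2/3.54}>0.27,$$
and $0.96\cdot0.27>1/4$. □

**Lemma 2.** *Let $Y,Z$ be as in Proposition 7, and let $0\le\Lambda<h(p)$. There is a function $W=W(Y,Z)\in[0,1]$ such that*
$$\mathsf EYW=0,\qquad\mathsf Eh(W)\ge h(p)-\Lambda,\qquad-\mathsf E\,YWZ\ge\sqrt{\Lambda/\lambda_*}\;\|W\|_2.\tag{4}$$

*Proof.* By symmetry assume $p\le1/2$, and put $q=1-p$. We use the standard bound $h(w)\ge2\lambda_*w(1-w)$.

*Step 1: the case $\Lambda\le h(p)-\frac34pq$.*

Take $s=\sqrt{2\Lambda/(pq)}$, $Q=\mathsf E(B\mid sB+Z)$ and $W=Y(B-Q)=|B-Q|$. Then $\mathsf EYW=0$. The difference $h(p)-\mathsf Eh(W)$ is the mutual information between $B$ and $sB+Z$, which is at most $s^2pq/2=\Lambda$. Gaussian integration by parts gives
$$-\mathsf E\,YWZ=\mathsf EQZ=s\,\mathsf EQ(1-Q)=s\|W\|_2^2.$$
It remains to show that $\|W\|_2^2\ge pq/(2\lambda_*)$.

The mean square error $\|W\|_2^2$ is nonincreasing in $s$. So it suffices to treat $s^2=2h(p)/(pq)-3/2$, which is at least $8\log2-3/2$. Let $L$ be an independent standard logistic variable. By Bayes' formula,
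$$\|W\|_2^2=\mathsf EB(1-Q)=p\,\mathsf P(L+sZ>\nu),\qquad\nu=\frac{s^2}2+\log\frac pq.$$
We have
$$\nu=\frac pq\log\frac1p+\frac{1+p}p\log\frac1q-\frac34\le0.604+2.867p.$$
Indeed, the first term is at most $\sqrt p\le(p+\frac12)/\sqrt2$. The second is convex, with values $1$ at $p=0$ and $3\log2$ at $p=1/2$.

The logarithm of the ratio of the densities of $L$ and $\sqrt{8/\pi}\,Z$ is $\pi v^2/16-2\log\cosh(v/2)$. It is convex in $v^2$ and vanishes at $0$, so $|L|$ is stochastically larger than $\sqrt{8/\pi}\,|Z|$. The density of $L+sZ$ is even and log-concave, so its maximum is
$$\mathsf E\,s^{-1}\phi(L/s)\le(2\pi s^2+16)^{-1/2}<0.1554.$$
Consequently, for $p\le1/2$,
$$\mathsf P(L+sZ>\nu)\ge0.406-0.446p\ge0.361q\ge q/(2\lambda_*).$$

*Step 2: the case $\Lambda>h(p)-\frac34pq$.*

Choose $t\ge0$ with $q\,m(t)=p\,m(-t)$, and call this common value $b$. Put $\omega=(Y(t-Z))_+$. Then $\mathsf EY\omega=0$ and $\mathsf E\omega=2b$. By Lemma 1,
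$$\mathsf E\omega^2=q\psi(t)+p\psi(-t)\ge h(p)/\lambda_*.$$
Log-concavity gives $\psi\le\sqrt{\pi/2}\,m$ on $[0,\infty)$. It also gives $\psi(-t)=\Phi(t)+t\,m(-t)\le(t+\sqrt{\pi/2})\,m(-t)$. Hence $\mathsf E\omega^2\le b(t+\sqrt{2\pi})$.

Define $s$ by $1.96\lambda_*b/s=h(p)-\Lambda$. Since
$$\frac b{pq}=\mathsf E|Z+t|\ge\mathsf E(Z+t)\operatorname{sign}(Z+0.4)\ge0.73+0.31t\ge0.29(t+\sqrt{2\pi}),$$
we have $s\ge t+\sqrt{2\pi}$. Put $b'=p\,m(s-t)$. The bounds $m(v)\le\phi(v)/(1+v^2)$ for $v\ge0$ and $m(-t)\ge\max(t,\phi(0))$ give
$$b'\le0.01\,b,\qquad sb'\le0.03\,b.$$
By log-concavity, $q\,m(t+s)\le b'\le q\,m(t)$. So $q\,m(t+s')=b'$ for some $s'\in[0,s]$.

Let $\tilde\omega=\min(\omega,s)$ if $Y=1$ and $\tilde\omega=\min(\omega,s')$ if $Y=-1$. Take $W=\tilde\omega/s$. The truncation removes the same amount $b'$ from both classes, so $\mathsf EYW=0$. Since $\mathsf EW=2(b-b')/s$ and $\mathsf EW^2\le b/s$,
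$$\mathsf Eh(W)\ge2\lambda_*(b-2b')/s\ge h(p)-\Lambda.$$
Finally, $-\mathsf E\,Y\tilde\omega Z=\mathsf E\omega\tilde\omega\ge0$, and $\mathsf E(\omega-\tilde\omega)^2=p\psi(s-t)+q\psi(t+s')\le\sqrt{2\pi}\,b'$. Therefore
$$\frac{(\mathsf E\omega\tilde\omega)^2}{\mathsf E\tilde\omega^2}\ge2\mathsf E\omega\tilde\omega-\mathsf E\tilde\omega^2=\mathsf E\omega^2-\mathsf E(\omega-\tilde\omega)^2\ge\frac{h(p)}{\lambda_*}-\frac{1.96\,b}s=\frac\Lambda{\lambda_*}.\qquad\square$$

*Proof of Proposition 7.* We may assume that $\lambda_*u^2<h(p)$. For $w\in[0,1]$ we have $\ell(t)\ge h(w)-wt$. By (4) and the Cauchy–Schwarz inequality,
$$\mathcal L\ge h(p)-\Lambda+\sigma\|W\|_2\big(\sqrt{\Lambda/\lambda_*}-u\big).$$
For part 1 take $\Lambda=\lambda_*u^2$. For part 2 take $\Lambda=\lambda_*u^2+\epsilon/2$. Then $\sqrt{\Lambda/\lambda_*}-u\ge\epsilon/4$, because $\Lambda/\lambda_*\le1/2$. Also $\epsilon/2\le\mathsf Eh(W)\le2\|W\|_2^{1/2}$, because $h(w)\le2\sqrt w$. □

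### 5.4. Fitted values of a ridge estimate

We now show that a fitted value has the form required by Proposition 7, with $\mathsf EU^2$ at most $k/n$ in the limit. For Gaussian covariates a transport bound of this kind is due to Montanari & Zhou (2022). Our proof combines the leave-one-out method (El Karoui (2018), Sur et al. (2019)) with a covariance identity of the type used by Chatterjee (2008). Lemma 5 is what allows these tools to work under uniform integrability alone.

Fix $R,\rho,\alpha>0$. All other objects in this subsection may depend on $n$. Let $z,z_1,z_2,\dots$ be i.i.d. with law $\mu$. Each $z$ determines a vector $x\in\mathbb R^k$ with $k\le n$, a sign $y$ and a number $r\in[-1,1]$. Assume that
$$|x|\le R\sqrt n,\qquad\mathsf Exx^\top\preceq I,\qquad\{\langle u,x\rangle^2:|u|\le1,\ n\ge1\}\text{ is uniformly integrable.}\tag{5}$$
The letter $K$ denotes constants independent of $n$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and $|u|_A^2=u^\top Au$.

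Put $f_z(v)=\ell(yv)-rv$. Then $|f_z'|\le2$, and $d:=f_z''=\ell''$ satisfies $0<d\le1/4$, $|d'|\le d$ and $|d''|\le d$. For a sample of at most $n-1$ points, let $\beta$ be the minimizer of
$$F(b)=\sum_jf_{z_j}(\langle b,x_j\rangle)+\frac{\rho n}2|b|^2.$$
Let $A=\nabla^2F(\beta)$ and $G=A^{-1}$. Then $\|G\|\le1/(\rho n)$. Also $\mathsf E|\beta|^2\le K$, because $|\beta|\le|\nabla F(0)|/(\rho n)$.

A superscript $+$ marks the same objects after the independent point $z$ is added to the sample. Denote
$$\Delta=\beta^+-\beta,\qquad v=\langle\beta,x\rangle,\qquad v^+=\langle\beta^+,x\rangle,\qquad g^+=-f_z'(v^+).$$

**Lemma 3.** *We have $\sqrt n\,|\Delta|\le K$ and $|\Delta|_A\le K$. The variables $\max_j|\langle\Delta,x_j\rangle|$ and $|\Delta-g^+Gx|_A$ are bounded by $K$ and tend to $0$ in probability. If a matrix $J$ depends only on the old sample and $\|J\|\le K$, then*
$$n\,\mathsf E|J\Delta|^2\le K\,\mathsf E\|J\|_{HS}^2/n+o(1).\tag{6}$$

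*Proof.* We have $\nabla F(\beta)=0$ and $\nabla F(\beta^+)=g^+x$. By strong convexity, $\beta^+$ lies within $2R/(\rho\sqrt n)$ of $\beta$, and so does $\beta^0=\beta+g^+Gx$. Since $|d'|\le d$,
$$e^{-\delta}A\preceq\nabla^2F(\beta+u)\preceq e^\delta A,\qquad\text{where }\delta=\max_j|\langle u,x_j\rangle|.\tag{7}$$
In particular, $\nabla^2F\succeq A/K$ on that ball.

Let $\delta_0=2\max_j|\langle Gx_j,x\rangle|$, which is at most $K$. Since $|Gx_j|\le K/\sqrt n$, uniform integrability gives
$$\mathsf P(\delta_0>\epsilon)\le n\sup_{|u|\le1}\mathsf P\big(|\langle u,x\rangle|>\epsilon\sqrt n/K\big)\to0.$$
Integrating (7) from $\beta$ to $\beta^0$ shows that $|\nabla F(\beta^0)-g^+x|_G\le K\delta_0$. Hence $|\beta^+-\beta^0|_A\le K\delta_0$. As $|x|_G$ and all $|x_j|_G$ are bounded, the first two statements follow. For (6), note in addition that $\mathsf E|JGx|^2\le\mathsf E\|J\|_{HS}^2/(\rho n)^2$. □

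From now on $\beta$ and $G$ are computed from $z_1,\dots,z_{n-1}$, so that $\beta^+$ is computed from $n$ points. Put
$$\bar\beta=\mathsf E\beta,\qquad\Sigma=\operatorname{Cov}\beta,\qquad\bar G=\mathsf EG.$$

**Lemma 4.** *Let $\varphi_z$ be nonrandom functions that are bounded by $K$ together with their first two derivatives. Let $J$ be a nonrandom matrix with $\|J\|\le K$. Then the variances of $\int\varphi_z(\langle\beta,x\rangle)\,\mu(dz)$ and of $\operatorname{tr}(JG)$ tend to $0$, uniformly in $\varphi$ and $J$.*

*Proof.* By Proposition 2, it suffices to show that adding one point changes each quantity by $o(n^{-1/2})$ in $L^2$. The first quantity is a function $T(\beta)$ with bounded gradient and Hessian. Its change is $\langle\nabla T(\beta),\Delta\rangle+O(1/n)$, and (6) applies with a matrix of one row.

For the second, let $d_j$ and $d_j'$ be the values of $d$ and $d'$ at $\langle\beta,x_j\rangle$, and put $\delta_j=\langle\Delta,x_j\rangle$. Then
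$$A^+=A+D+d(v^+)xx^\top,\qquad D=\sum_je_jx_jx_j^\top,\qquad e_j=d_j'\delta_j+O(d_j\delta_j^2).\tag{8}$$
The rank one term changes the trace by $O(1/n)$. We have $|e_j|\le Kd_j|\delta_j|$, $\sum_jd_jx_jx_j^\top\preceq A$ and $\sum_jd_j\delta_j^2\le|\Delta|_A^2\le K$. Therefore
$$\|G^{1/2}DG^{1/2}\|_{HS}^2\le\sum_j\frac{e_j^2}{d_j}\,|x_j|_G^2\le K.$$
Now use $(A+D)^{-1}-G=-GDG+GD(A+D)^{-1}DG$. By (7) and the last bound, the second term contributes $O(1/n)$ to the trace.

The first term contributes $-\langle u,\Delta\rangle+O(1/n)$, where $u=\sum_ja_jd_j'x_j$ and $a_j=x_j^\top GJGx_j=O(1/n)$. Here $|u|_G^2\le\sum_ja_j^2d_j\le K/n$, so
$$|\langle u,\Delta\rangle|\le2|\langle Gu,x\rangle|+Kn^{-1/2}|\Delta-g^+Gx|_A.$$
The vector $Gu$ is independent of $x$ and has norm $O(1/n)$. Lemma 3 ends the proof. □

**Lemma 5.** *Let $\xi(z)$ be a random function with $|\xi|\le K$. Suppose that $\mathsf E(\int\xi w\,d\mu)^2\to0$ uniformly over nonrandom functions $w$ with $|w|\le1$. Then $N_\xi=\int\xi\,xx^\top d\mu$ satisfies $\|N_\xi\|\le K$ and $\mathsf E\|N_\xi\|_{HS}^2=o(n)$.*

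*Proof.* The first bound follows from (5). Next,
$$\frac1n\|N_\xi\|_{HS}^2=\iint\xi(z)\xi(z')\,\frac{\langle x,x'\rangle^2}n\,\mu(dz)\mu(dz').$$
By (5), the kernel $\langle x,x'\rangle^2/n$ is uniformly integrable. Truncating it at a large constant changes the integral by an arbitrarily small amount, uniformly in $n$. For the truncated kernel, the integral over $z$ tends to $0$ in $L^2$, uniformly in $z'$. □

Call nonrandom functions $\varphi_z$ *regular* if they are bounded by $K$ together with their first three derivatives.

**Lemma 6.** *Let $J$ be nonrandom with $\|J\|\le K$, and let $\varphi_z$ be regular. Then*
$$\mathsf E\big(x^\top(G-\bar G)Jx\big)^2\to0,\tag{9}$$
$$\mathsf E\big[\varphi_z(v)\,x^\top J(\beta-\bar\beta)\big]-\mathsf E\big[\varphi_z'(v)\,x^\top J\Sigma x\big]\to0.\tag{10}$$

*Proof. Step 1: proof of (9).*

The function $\xi=x^\top(G-\bar G)Jx$ is bounded, and $\int\xi w\,d\mu=\operatorname{tr}((G-\bar G)JN_w)$. By Lemma 4, it satisfies the assumption of Lemma 5. It remains to note that
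$$\int\xi^2d\mu=\operatorname{tr}((G-\bar G)JN_\xi)\le Kn^{-1/2}\|N_\xi\|_{HS}.$$

*Step 2: proof of (10).*

Take independent copies $z_j'$ of the $z_j$. Let $\beta^{(j)}$ be the fit with $z_j$ replaced by its copy, and $\beta^{[j]}$ the fit with $z_1,\dots,z_j$ all replaced. Telescoping, and then exchanging $z_j$ with $z_j'$, gives
$$\operatorname{Cov}(F_1(\beta),F_2(\beta))=\frac12\sum_j\mathsf E\big(F_1(\beta)-F_1(\beta^{(j)})\big)\big(F_2(\beta^{[j-1]})-F_2(\beta^{[j]})\big).$$
The vectors $D_j=\beta-\beta^{(j)}$ and $D_j'=\beta^{[j-1]}-\beta^{[j]}$ have norm at most $K/\sqrt n$.

For fixed $z$ take $F_2(b)=x^\top Jb$. Apply the identity first with $F_1(b)=\varphi_z(\langle b,x\rangle)$ and then with $F_1(b)=\langle b,x\rangle$. In the first case, the increment of $F_1$ differs from $\varphi_z'(v)\langle D_j,x\rangle$ by at most $K\min(\langle D_j,x\rangle^2,|\langle D_j,x\rangle|)$. By uniform integrability, this is $o(n^{-1/2})$ in $L^2(\mu)$. Hence the left-hand side of (10) equals
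$$\frac12\sum_j\mathsf E\,D_j^\top N_\xi JD_j'+o(1),\qquad\text{where }\ \xi(z)=\varphi_z'(v)-\mathsf E(\varphi_z'(v)\mid z).$$
The sum is at most $K\sqrt n\,\mathsf E|N_\xi D_1|$ in absolute value. By Lemmas 4 and 5, $\mathsf E\|N_\xi\|_{HS}^2=o(n)$.

Let $\beta^-$ be the fit without $z_1$, and define $\xi^-$ by putting $\beta^-$ for $\beta$ in the first term of $\xi$. Then $|\xi-\xi^-|\le K\min(1,|\langle\beta-\beta^-,x\rangle|)$. By (5), $\|N_\xi-N_{\xi^-}\|$ is bounded by a nonrandom sequence tending to $0$. In particular, $\mathsf E\|N_{\xi^-}\|^2_{HS}=o(n)$.

Finally, write $D_1=(\beta-\beta^-)-(\beta^{(1)}-\beta^-)$ and apply (6), with the matrix $N_{\xi^-}$, to both increments. We get $n\,\mathsf E|N_\xi D_1|^2\to0$. □

**Proposition 8.** *Put $a=\langle\bar\beta,x\rangle$ and $\sigma=(x^\top\Sigma x+\alpha^2)^{1/2}$. On an enlarged probability space there are a standard normal $Z$, independent of $z$, and a variable $U$ such that*
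$$\mathsf EU^2\le\frac kn+o(1),\qquad\mathsf E\big|v^+-a-\sigma(Z+U)\big|\le\alpha+o(1).$$

*Proof. Step 1: the normal variable.*

Let $Z',Z''$ be further independent standard normal variables. Let $\Psi_z$ be any 1-Lipschitz functions with $\Psi_z(0)=0$. Put $s^2=x^\top\Sigma x$ and
$$V_t=a+\sqrt t\,(v-a)+\sqrt{1-t}\,sZ''+\alpha Z',\qquad0\le t\le1.$$
Gaussian integration by parts gives
$$\frac d{dt}\mathsf E\Psi_z(V_t)=\frac1{2\sqrt t}\,\mathsf E\big[(v-a)\varphi_{z,t}(v)-s^2\varphi_{z,t}'(v)\big],$$
where $\varphi_{z,t}(v)$ is the average of $\Psi_z'(V_t)$ over $Z'$ and $Z''$. Because of the term $\alpha Z'$, these functions are regular, uniformly in $t$. By (10) with $J=I$ and dominated convergence, $\mathsf E\Psi_z(V_1)-\mathsf E\Psi_z(V_0)\to0$.

Choose $\Psi_z$ optimal in the Kantorovich duality. Then the mean $L^1$ transport distance between the conditional law of $V_1=v+\alpha Z'$ given $z$ and the law $N(a,\sigma^2)$ tends to $0$. Let $F_z$ be the conditional distribution function of $V_1$, and put $Z=\Phi^{-1}(F_z(V_1))$. This variable is standard normal and independent of $z$. The quantile coupling is optimal, so $\mathsf E|v-a-\sigma Z|\le\alpha+o(1)$. With $U=(v^+-v)/\sigma$, the second claim follows.

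*Step 2: the effect of one point.*

Put $\chi=x^\top\bar Gx$, which is bounded. Define $g_z(t)$ as the solution of $g=-f_z'(t+\chi g)$. These functions are regular, and $g_z'=-d/(1+\chi d)$, with $d$ evaluated at $t+\chi g_z(t)$. Write $g=g_z(v)$ and $g'=g_z'(v)$. By Lemma 3 and (9), $v^+=v+\chi g^++o_p(1)$. Hence
$$g^+=g+o_p(1),\qquad v^+-v=\chi g+o_p(1),\tag{11}$$
with bounded error terms.

*Step 3: two trace identities.*

Put
$$S=\Big(\Sigma+\frac{\alpha^2}{R^2n}I\Big)^{-1},\qquad\Gamma=S\Sigma,\qquad J=\bar GS.$$
Then $0\preceq\Gamma\preceq I$ and $\|J\|\le K$. Multiply the stationarity equation for $\beta^+$ by $J(\beta^+-\bar\beta)$ and take expectations. Since the $n$ points are exchangeable,
$$\mathsf E\big[g^+x^\top J(\beta^+-\bar\beta)\big]=\rho\,\mathsf E\langle\beta^+,J(\beta^+-\bar\beta)\rangle=\rho\operatorname{tr}(\bar G\Gamma)+o(1).$$
On the left write $\beta^+-\bar\beta=(\beta-\bar\beta)+\Delta$. Apply (10) and (11) to the first part, and Lemma 3, (9) and (11) to the second. This gives
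$$\mathsf E\big[g'\,x^\top\bar G\Gamma x\big]+\mathsf E\big[g^2\,x^\top\bar GS\bar Gx\big]=\rho\operatorname{tr}(\bar G\Gamma)+o(1).\tag{12}$$

Next, expand $A^+$ in the identity $\operatorname{tr}\Gamma=\operatorname{tr}(A^+G^+\Gamma)$. By exchangeability,
$$\frac{\operatorname{tr}\Gamma}n=\mathsf E\big[d(v^+)\,x^\top G^+\Gamma x\big]+\rho\,\mathsf E\operatorname{tr}(G^+\Gamma).$$
With $D$ from (8), put $\tilde G=(A+D)^{-1}$. By (7) and Lemma 3, $n\|\tilde G-G\|$ is bounded and tends to $0$ in probability. By the Sherman–Morrison formula, $x^\top G^+=x^\top\tilde G/(1+d(v^+)\,x^\top\tilde Gx)$. So (9) and (11) give
$$\frac{\operatorname{tr}\Gamma}n=-\mathsf E\big[g'\,x^\top\bar G\Gamma x\big]+\rho\operatorname{tr}(\bar G\Gamma)+o(1).\tag{13}$$

Comparing (12) and (13), we find
$$\mathsf E\big[g^2\,x^\top\bar GS\bar Gx\big]=\frac{\operatorname{tr}\Gamma}n+o(1)\le\frac kn+o(1).$$
By the Cauchy–Schwarz inequality, $\chi^2\le(x^\top\bar GS\bar Gx)(x^\top S^{-1}x)$, and $x^\top S^{-1}x\le\sigma^2$. Together with (11), this yields $\mathsf EU^2\le k/n+o(1)$. □

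### 5.5. Proof of Theorem 2

The upper bound is (3). For the lower bound it suffices to prove that, for each fixed $\kappa>0$ and $k=\lceil\kappa n\rceil$,
$$L_{kn}\ge H-\lambda_*\kappa-o_p(1).\tag{14}$$
Indeed, $L_{kn}$ is nonnegative and nonincreasing in $k$, so a fine finite grid of values of $\kappa$ covers all $k$. We may assume that $3\epsilon:=H-\lambda_*\kappa>0$. In particular, $\kappa<1/2$.

Choose a $C$-orthonormal basis $e_1,\dots,e_k$ of $E_k$, and identify each $\theta\in E_k$ with its coefficient vector $b$. Put $\tilde x=(\langle e_j,X\rangle)_{j\le k}$, so that $\mathsf E\tilde x\tilde x^\top=I$. Fix $R\ge5$ with $R^{-2}\le\epsilon/4$, and let $x=\tilde x1_{\{|\tilde x|\le R\sqrt n\}}$. Then $\mathsf P(x\ne\tilde x)\le R^{-2}$, and (5) holds by (UI).

We apply Section 5.4 with $z=(X,Y)$ and $r=\tau(B-p_0(X))$, where $\tau\in[0,1]$. Denote
$$Q_n^\tau(b)=\frac1n\sum_{i=1}^nf_{z_i}(\langle b,x_i\rangle).$$
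The value $\tau=0$ gives (14) on bounded sets. A small positive $\tau$ will show that the minimizer of $M_n$ is bounded.

*Step 1: the bound on bounded sets.*

Let $V_n=\min_b\big(Q_n^\tau(b)+\rho|b|^2/2\big)$. Adding the point $z$ changes the minimum of $F$ by an amount between $f_z(v^+)$ and $f_z(v)$, and both are bounded in $L^2$. By Proposition 2, $\operatorname{Var}V_n=O(1/n)$. By exchangeability, $\mathsf EV_n\ge\mathsf Ef_z(v^+)$.

In Proposition 8, $a$ and $\sigma$ are functions of $X$, so $\mathsf E\,r(a+\sigma Z)=0$. Also $\|U\|_2\le1$ for large $n$. Therefore
$$\mathsf EV_n\ge\mathcal L-\tau\|\sigma\|_2-2\alpha-o(1),\qquad\mathcal L=\mathsf E\,\ell\big(Y(a+\sigma(Z+U))\big).\tag{15}$$
Part 1 of Proposition 7, applied conditionally on $X$, gives $\mathcal L\ge H-\lambda_*\kappa-o(1)$. Take $\tau=0$. Since $\alpha$ and $\rho$ are arbitrary, for every fixed $t$
$$\inf_{|b|\le t}Q_n^0(b)\ge H-\lambda_*\kappa-o_p(1).\tag{16}$$

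*Step 2: a positive $\tau$.*

The variable $h(p_0(X))-\lambda_*\mathsf E(U^2\mid X)$ is at most $1$ and has mean at least $2\epsilon$ for large $n$. So it is at least $\epsilon$ with probability at least $\epsilon$.

By (UR), choose $\eta\le1$ such that $\mathsf P(|\langle u,\tilde x\rangle|\le\eta)\le\epsilon/8$ for all unit vectors $u$. Let $\Sigma=\sum_js_ju_ju_j^\top$ be a spectral decomposition. If $\tilde x^\top\Sigma\tilde x<\frac12\eta^2\operatorname{tr}\Sigma$, then
$$\sum_js_j1_{\{|\langle u_j,\tilde x\rangle|\le\eta\}}>\tfrac12\operatorname{tr}\Sigma.$$
By Markov's inequality, this has probability at most $\epsilon/4$. Since $\|\sigma\|_2^2\le\operatorname{tr}\Sigma+\alpha^2$, we get $\sigma\ge\eta\|\sigma\|_2/\sqrt2$ with probability at least $1-\epsilon/2$.

Part 2 of Proposition 7 now gives $\mathcal L\ge\tau\|\sigma\|_2$ for $\tau=\epsilon^4\eta/200$. This $\tau$ does not depend on $\alpha$ or $\rho$. So (15) implies that, for every fixed $t$,
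$$\inf_{|b|\le t}Q_n^\tau(b)\ge-o_p(1).\tag{17}$$

*Step 3: every direction is seen by many observations.*

By (UR), choose $\eta'>0$ such that $\mathsf P(|\langle u,\tilde x\rangle|\le\eta')\le5^{-4}$ for all unit $u$. We claim that, with probability tending to $1$, every unit $u$ satisfies $|\langle u,\tilde x_i\rangle|>\eta'$ for at least $n/4$ indices.

If not, then for some set $I$ of at least $3n/4$ indices the polytope $\{b:|\langle b,\tilde x_i\rangle|\le\eta',\ i\in I\}$ contains a unit vector. This polytope is almost surely bounded, so it has a vertex of norm at least $1$. The vertex is determined by $k\le n/2$ equations $\langle b,\tilde x_i\rangle=\pm\eta'$.

There are at most $4^n$ ways to choose $I$, these $k$ indices and the signs. For a fixed choice, at least $n/4$ further observations are independent of the vertex, and each satisfies its constraint with probability at most $5^{-4}$. The total probability is at most $(4/5)^n$, which proves the claim.

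*Step 4: the end of the proof.*

Put $w_i=|B_i-p_0(X_i)|\in(0,1)$, and choose $w_*>0$ with $\mathsf P(w_1<w_*)<1/16$. By Step 3 and the choice of $R$, with probability tending to $1$,
$$\frac1n\sum_iw_i|\langle b,x_i\rangle|\ge\frac{w_*\eta'}8|b|\quad\text{for all }b.$$
We have $r_i=\tau w_iY_i$, and $w_iY_is\ge w_i|s|-2\ell(Y_is)$ for all $s$. Therefore
$$3Q_n^0(b)\ge(1+2\tau)Q_n^0(b)\ge Q_n^\tau(b)+\frac{\tau w_*\eta'}8|b|.$$
Take $t=48/(\tau w_*\eta')$. By (17), $Q_n^0\ge2-o_p(1)$ on the sphere $|b|=t$.

Each truncated observation contributes $\log2/n$ to $Q_n^0$, so $M_n\ge Q_n^0-R^{-2}-o_p(1)$ uniformly on $E_k$. Thus, with probability tending to $1$, $M_n$ exceeds $M_n(0)=\log2$ on that sphere. By convexity it then attains its minimum inside the sphere. Now (16) gives $L_{kn}\ge H-\lambda_*\kappa-R^{-2}-o_p(1)$. Since $R$ can be arbitrarily large, (14) follows. □

### 5.6. Proof of Theorem 1

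Let $\lambda>\lambda_*$. By Theorem 2 and (3),
$$H-o_p(1)\le L_{\hat kn}+\lambda_*\frac{\hat k}n\le L_{\hat kn}+\lambda\frac{\hat k}n\le H+o_p(1).$$
Hence $\hat k/n\to0$ in probability and $M_n(\hat\theta)\le H+o_p(1)$. Proposition 5 proves part 1.

Let $\lambda<2H$, and choose $\kappa\in(1/2,1)$ with $\lambda\kappa<H$. Apply Proposition 3 to the projections of the vectors $Y_iX_i$ on $E_{\lceil\kappa n\rceil}$. With probability tending to $1$ their convex hull misses $0$, so the sample is strictly separable. Corollary 1 gives the inconsistency. Finally, $H\to\log2$ as $\theta_0\to0$, by dominated convergence. □

### 5.7. Proof of Theorem 3

Put $T=\langle\theta_0,X\rangle$ and $\kappa_0=\mathsf E\psi(YT/2)$.

*Step 1: we prove that $\kappa_0<H$.*

First, $\psi(t)(1+e^{2t})\le1$ for $t\ge0$. On $[0,1]$, log-concavity gives $\psi(t)\le\frac12e^{-3t/2}$, and the convex function $\frac12(e^{-3t/2}+e^{t/2})$ is at most $1$ at both endpoints. On $[1,\infty)$ the product decreases, because $\psi/m\le\psi(1)/m(1)<1$ there.

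Write $s=|T|$, $p=1/(1+e^s)$ and $q=1-p$. Then $h(p)=\ell(s)+sp$, and
$$\mathsf E\big(\psi(YT/2)\mid T\big)=(1-2p)\psi(s/2)+p(1+s^2/4)\le2pq+ps^2/4.$$
The density of $s$ is strictly decreasing. Integration by parts therefore shows that $(s^2\ell(s))'=2s\ell(s)-s^2p$ has positive mean. Hence $\kappa_0<\mathsf E(2pq+s\ell(s)/2)$.

It remains to check that $2pq+s\ell(s)/2\le h(p)$, that is, $(1-s/2)\ell(s)\ge p(2q-s)$. For $s\le2$ this follows from $\ell(s)\ge p$ and $q\le\frac12+\frac s4$. For $s\ge2$ it follows from $\ell(s)\le2p$.

*Step 2: separation.*

Fix $\kappa\in(\kappa_0,H)$ and let $k=\lceil\kappa n\rceil$. Let $T'$ be the conditional mean of $T$ given the projection of $X$ on $E_k$. It is a linear function of that projection, and $T'\to T$ in $L^2$. For large $n$, the projection is linearly equivalent to a pair $(T',\gamma)$, where $\gamma$ is standard normal in $\mathbb R^{k-1}$ and independent of $(T',Y)$.

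If the sample is not strictly separable in $E_k$, then the cone
$$\mathcal K=\Big\{w\in[0,\infty)^n:\sum_iw_iY_iT_i'=0\Big\}$$
contains a nonzero $w$ with $\sum_iw_iY_i\gamma_i=0$. Given $\mathcal K$, this equation defines a uniformly random subspace of codimension $k-1$. The polar cone contains every vector that is coordinatewise at most $(Y_iT_i'/2)_{i\le n}$. Hence
$$\delta(\mathcal K)\le\sum_i\psi(Y_iT_i'/2)=n\kappa_0+o_p(n).$$
By Proposition 4, the sample is strictly separable with probability tending to $1$.

If $\lambda\le1$, Corollary 1 now shows that $M_n(\hat\theta)\le H-\epsilon$ with probability tending to $1$, for some $\epsilon>0$. If $\lambda<2H$, the same was shown in Section 5.6.

*Step 3: the classifier.*

Let $\|\theta\|_C^2=C(\theta,\theta)$. Write $\hat\theta=t\vartheta$ with $t>0$ and $\|\vartheta\|_C=\|\theta_0\|_C$. The vector $\vartheta-\theta_0$ lies in a fixed space of dimension $O(n)$. By the usual bound on the norm of a Gaussian matrix, with probability tending to $1$,
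$$\frac1n\sum_i|\langle\vartheta-\theta_0,X_i\rangle|\le K\|\vartheta-\theta_0\|_C.$$
By the law of large numbers and convexity, with probability tending to $1$ we also have $M_n(t\theta_0)\ge\max(H-\epsilon/2,\,ct)$ for all $t\ge0$, where $c=\frac12\mathsf E(YT)_->0$. Thus
$$H-\epsilon\ge M_n(\hat\theta)\ge\big(1-K\|\vartheta-\theta_0\|_C/c\big)\,M_n(t\theta_0).$$
So the $C$-angle between $\hat\theta$ and $\theta_0$ is bounded away from $0$.

The fitted classifier disagrees with the Bayes classifier with probability equal to this angle divided by $\pi$. Its excess risk is the integral of $|2p_0-1|$ over the set of disagreement. Since $p_0(X)\ne1/2$ almost surely, the excess risk is bounded away from $0$. □

### 5.8. Proof of Theorem 4

If $k_n/n\to0$, consistency follows from (2) and Proposition 5. Part 2 follows from (3), Proposition 5 and the bound $\hat k\le1+n\log2/\lambda_n$.

Now suppose that $k=k_n\ge\kappa n$ along a subsequence, with $\kappa>0$. Let $P$ be the orthogonal projection of $\mathbb R^n$ on $\{(\langle\theta,X_i\rangle)_{i\le n}:\theta\in E_k\}$. By (FR), it has rank $k$. Put $e_i=B_i-p_0(X_i)$ and $e_i'=B_i-p_{\theta_0^{(k)}}(X_i)$, so that $|e-e'|^2=o_p(n)$.

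Add the vector $4Pe'$ to the fitted values of $\theta_0^{(k)}$. Since $\ell''\le1/4$,
$$L_{kn}\le M_n(\theta_0^{(k)})-\frac2n|Pe'|^2=H-\frac2n|Pe|^2+o_p(1).$$
Choose $\eta>0$ with $\mathsf P\big(p_0(X)(1-p_0(X))<\eta\big)\le\kappa/2$. Since $0\le P_{ii}\le1$ and $\sum_iP_{ii}=k$,
$$\mathsf E|Pe|^2=\mathsf E\sum_iP_{ii}\,p_0(X_i)(1-p_0(X_i))\ge\eta\kappa n/2.$$
The variable $|Pe|^2/n$ is bounded by $1$, so it does not tend to $0$ in probability. By Proposition 6, the estimate is not consistent. □

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19**, 716–723.

Amelunxen, D., Lotz, M., McCoy, M. B. & Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294.

Birgé, L. & Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33–73.

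Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Candès, E. J. & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27–42.

Carbery, A. & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Chardon, H., Lerasle, M. & Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chardon, H., Pathak, R. & Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**, 1584–1610.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326–334.

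El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* **170**, 95–175.

Hayakawa, S., Lyons, T. & Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185**, 705–746. arXiv:2101.04250.

Kazakeviciute, A. & Olivo, M. (2018). Consistency of logistic classifier in abstract Hilbert spaces. *Electron. J. Stat.* **12**, 4487–4516.

Montanari, A. & Saeed, B. (2022). Universality of empirical risk minimization. arXiv:2202.08832.

Montanari, A. & Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Müller, H. G. & Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* **33**, 774–805.

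Rudelson, M. & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015**, 9594–9617.

Sur, P. & Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116**, 14516–14525.

Sur, P., Chen, Y. & Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**, 487–558.

van de Geer, S. A. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wagner, U. & Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26**, 205–219.
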